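\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The speedup of accelerated gradient methods under quadratic growth: Multiple minimizers and the role of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $L$-smooth convex function with $\mu$-quadratic growth, and let $q=\mu/L$. Assuming a unique minimizer, Wang and Peypouquet showed that a two-parameter variant of Nesterov's method reduces the objective gap at a linear rate with exponent $2(\sqrt2-1)\sqrt q$, to first order as $q\to0$. We study how far this result can be improved within their family of methods. First, uniqueness can be dropped: the same parameters give the same rate for every solution set. Second, the constant depends on the dimension. As $q\to0$, the best worst-case constant over all constant tunings is $2(\sqrt2-1)$ in infinite dimension and $2(\sqrt2-1)+e^{-\Theta(d)}$ in $\R^d$, with or without uniqueness. Thus the constant can be improved in every finite dimension, but only by an exponentially small amount. The same holds for the constant $2-\sqrt2$ of the heavy ball system, when the worst case is taken over all $L$. The proofs use an energy centered at a moving projection, a one-sided Bessel inequality, and examples built from band-limited superpositions of spirals.
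\end{abstract}

\section{Introduction}
We are interested in the problem $\min_{x\in H}f(x)$, posed on a real Hilbert space $H$. The function $f$ is convex, has an $L$-Lipschitz gradient, attains its minimum $f^*$ on a set $S$, and has {\it quadratic growth}:
$$f(x)-f^*\ge\frac\mu2\dist(x,S)^2\qquad\text{for all }x\in H.$$
We write $\Q(H)$ for the class of these functions, where $0<\mu<L$, and set $q=\mu/L$ and $h=1/\sqrt L$.

\medskip
{\bf Accelerated gradient methods and their speedup.} By discretizing an inertial system with Hessian-driven damping, Wang and Peypouquet \cite{WP} arrive at the family
\begin{equation}\label{AGM}\tag{AGM}
\left\{\begin{array}{rcl}
y_{k+1}&=&x_k-h^2\nabla f(x_k),\\[2pt]
x_{k+1}&=&y_{k+1}+\eta(y_{k+1}-y_k)+\tau(y_{k+1}-x_k),
\end{array}\right.
\qquad \eta=\frac1{1+\alpha h},\quad \tau=\gamma\eta-1,
\end{equation}
with parameters $\alpha,\gamma>0$ and initial pair $(x_0,y_0)$. Nesterov's scheme is the case $\tau=0$. They show that raising $\gamma$ from $1$ to $2$ multiplies the exponent of the rate by $\sqrt2$. On $\Q(H)$, their proof needs a unique minimizer. For multiple minimizers they assume the Polyak-{\L}ojasiewicz inequality, obtain an exponent of about $2q$, and suggest that the lack of uniqueness may explain the loss \cite[Section 3.5]{WP}.

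\medskip
{\bf Known rates under quadratic growth.} The table lists the constants $c$ for which an objective gap of order $\exp(-(c+o(1))\sqrt q\,k)$ is guaranteed as $q\to0$. The second row comes from applying the restart argument of \cite{NNG} to the bound in \cite{KF}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
{\bf Method}&{\bf Solution set}&$c$\\ \hline
Restarted Nesterov method \cite{NNG}&arbitrary&$1/e\approx0.368$\\ \hline
Restarted optimized gradient method \cite{KF}&arbitrary&$\sqrt2/e\approx0.520$\\ \hline
Constant momentum \cite{ADLR}&arbitrary&$2/(3\sqrt3)\approx0.385$\\ \hline
Heavy ball discretization \cite{ADR}&one point&$2-\sqrt2\approx0.586$\\ \hline
\eqref{AGM} with $\gamma=2$ \cite{WP}&one point&$2(\sqrt2-1)\approx0.828$\\ \hline
\end{tabular}
\end{center}
For the heavy ball differential equation, the exponent $(2-\sqrt2)\sqrt\mu$ is proved in \cite{ADR} for a unique minimizer, and in \cite{ADLR} under a regularity assumption on $S$. In the opposite direction, the lower bound for strongly convex functions \cite{DT} shows that no first-order method has $c>2$ in high dimension.

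\medskip
{\bf Worst-case examples.} For strongly convex functions, slow trajectories of momentum methods have been obtained by interpolating \cite{THG} cycles \cite{GTD} and mixtures of spirals \cite{PT,PS}. For Polyak's tuning of the heavy ball method, the worst rate over all dimensions is already attained in $\R^5$ \cite{PT}. We also use spirals, but we find that under quadratic growth no fixed dimension produces the worst constant.

\medskip
{\bf Our contribution.} We measure a tuning by its worst-case exponent
$$\Rate_H(\alpha,\gamma)=\inf_{f\in\Q(H),\,x_0,\,y_0}\ \liminf_{k\to\infty}\ -\frac1k\ln\big(f(y_k)-f^*\big),$$
and we let $\Rate^*_H=\sup_{\alpha,\gamma>0}\Rate_H(\alpha,\gamma)$.
\begin{enumerate}
\item We remove the uniqueness assumption. With the parameters of \cite[Section 3.4]{WP}, the rate proved there holds on all of $\Q(H)$, for every $q\in(0,1)$ (Corollary \ref{C:WP}). For arbitrary solution sets, this raises the best constant in the table from $0.520$ to $0.828$.
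\item We determine the order of the improvement that is possible in dimension $d$. There are absolute constants $c_1,c_2>0$ such that, for $q$ small enough in terms of $d$,
$$e^{-c_1d}\le\frac{\Rate^*_{\R^d}}{\sqrt q}-2(\sqrt2-1)\le e^{-c_2d}.$$
The first inequality holds for every $d$ and every solution set. The second holds for large $d$, and comes from functions with a unique minimizer. In infinite dimension, the difference tends to zero as $q\to0$ (Theorem \ref{T:main}).
\item We obtain the corresponding statement for the heavy ball system with any constant friction, where the worst case is taken over all $L$ (Corollary \ref{C:ODE}).
\end{enumerate}
Our examples limit the family \eqref{AGM} with constant parameters. They say nothing about other first-order methods, and we do not claim that they are twice differentiable. We do not match $c_1$ with $c_2$.

\medskip
{\bf Organization of the paper.} Section \ref{S:multiple} introduces the energy and treats multiple minimizers. The gain in finite dimension is proved in Section \ref{S:dimension}, and the examples that limit it are built in Section \ref{S:examples}. Section \ref{S:optimal} deals with the best tuning and with continuous time. The longer computations are in the appendices.

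\section{Multiple minimizers}\label{S:multiple}
Replacing $f$ by $(f-f^*)/L$, we assume from now on that $L=1$ and $f^*=0$, unless stated otherwise. We write $m=q/(1-q)$.

\subsection{Notation and basic inequalities}
For $k\ge1$, set
$$g_k=\nabla f(x_{k-1}),\qquad \psi_k=f(x_{k-1})-\tfrac12\|g_k\|^2,\qquad v_k=y_k-y_{k-1},$$
and, for $k\ge0$, set $w_k=x_k-y_k$. Then \eqref{AGM} is equivalent to
\begin{equation}\label{E:iter}
w_{k-1}=v_k+g_k,\qquad w_k=\eta v_k-\tau g_k.
\end{equation}
Let $p_k$ be the projection of $y_k$ onto $S$, and put $n_k=y_k-p_k$ and $\delta_k=p_k-p_{k-1}$.

\begin{lemma}\label{L:basic}
Let $f\in\Q(H)$, $i,j\ge1$ and $p\in S$. Then $f(y_j)\le\psi_j$, and
\begin{align}
\psi_i-\psi_j-\ip{g_j}{y_i-y_j}&\ge0,\label{E:a}\\
\sigma_j(p):=\ip{g_j}{y_j-p}-\psi_j&\ge0,\label{E:b}\\
e_j:=\psi_j-\tfrac m2\|n_j\|^2&\ge0.\label{E:c}
\end{align}
\end{lemma}

\begin{proof}
Inequalities \eqref{E:a} and \eqref{E:b} are rearrangements of
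$$f(u)\ge f(x)+\ip{\nabla f(x)}{u-x}+\tfrac12\|\nabla f(u)-\nabla f(x)\|^2,$$
with $x=x_{j-1}$ and $u=x_{i-1}$ or $u=p$. By the descent lemma, $f(u)\le\psi_j+\frac12\|u-y_j\|^2$ for every $u$. Taking $u=y_j$ gives $f(y_j)\le\psi_j$. Taking $u=y_j+mn_j$, whose distance to $S$ is $(1+m)\|n_j\|$, gives \eqref{E:c}, because $q(1+m)^2-m^2=m$.
\end{proof}

\subsection{An energy centered at the projection}
Suppose that $\gamma\le2$, $\eta\ge\frac14$ and $\tau\ge-\frac35$. We call $\varrho\in(\eta,1)$ {\it admissible} if $\varrho\ge\frac34$ and
\begin{equation}\label{E:adm}
(1-\varrho)(\varrho-\eta)\big[\varrho-\eta^2+q\eta(1+\eta)\big]\le q\gamma\eta\,\Pi,\qquad\text{where }\ \Pi=\varrho^2-\eta^2-\eta\varrho(1-\varrho).
\end{equation}
For such $\varrho$, define $\chi=(\varrho+\tau)B-(1-\varrho)$, where
$$B=\frac{\varrho(\varrho-\eta^2)}{\eta\,[(\varrho+\tau)(\varrho+\eta)+\varrho(1-\varrho)]},\qquad A=\frac{\varrho+\eta}{\varrho-\eta^2}\,B,\qquad C=\frac{\varrho-\eta}{\varrho}\,B.$$
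Note that $A\ge B\ge C>0$. The analysis is based on
$$E_k(p)=\psi_k+\frac A2\|w_k\|^2+B\ip{y_k-p}{w_k}+\frac C2\|y_k-p\|^2,\qquad E_k=E_k(p_k).$$
For a fixed $p$, this has the same form as the energy in \cite{WP}. The idea of centering an energy at the current projection is used in \cite{ADLR}. The next estimate is proved in Appendix \ref{A:energy}.

\begin{lemma}\label{L:energy}
Let $f\in\Q(H)$, and let $\varrho$ be admissible. Then $\chi>0$ and, for $k\ge1$,
\begin{equation}\label{E:coercive}
E_k\ge\tfrac12\psi_k+\tfrac A2\big\|w_k+\tfrac BAn_k\big\|^2.
\end{equation}
Moreover, for $k\ge2$,
$$E_k-\varrho E_{k-1}(p_k)\le-(\varrho+\tau)B\,\sigma_k(p_k)-\chi e_k-\tfrac A2(\varrho-\tau^2)\|g_k\|^2.$$
\end{lemma}

It remains to move the center of $E_{k-1}$ from $p_k$ back to $p_{k-1}$. The key observation is that the cost of this move is a difference of two slacks in \eqref{E:b}.

\begin{theorem}\label{T:multiple}
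Let $f\in\Q(H)$, and let $\varrho$ be admissible. For every $k\ge2$,
\begin{equation}\label{E:decay}
E_k+D_k\le\varrho E_{k-1},\qquad\text{where }\ D_k=\frac B{26}\big(\sigma_k(p_{k-1})+\|\delta_k\|^2\big)+\chi e_k\ge0.
\end{equation}
In particular, $f(y_k)\le2E_1\varrho^{k-1}$ for every $k\ge1$.
\end{theorem}

\begin{proof}
Since $w_{k-1}=g_k+\delta_k+n_k-n_{k-1}$, we have
\begin{align*}
E_{k-1}(p_k)-E_{k-1}&=-B\ip{\delta_k}{w_{k-1}}-C\ip{n_{k-1}}{\delta_k}+\tfrac C2\|\delta_k\|^2\\
&=-B\ip{g_k}{\delta_k}-\big(B-\tfrac C2\big)\|\delta_k\|^2-B\ip{n_k}{\delta_k}+(B-C)\ip{n_{k-1}}{\delta_k}.
\end{align*}
The last two terms are nonpositive, by the variational inequality for projections. Also, $-\ip{g_k}{\delta_k}=\sigma_k(p_k)-\sigma_k(p_{k-1})$, and $\varrho(B-\frac C2)=\frac B2(\varrho+\eta)\ge\frac B2$. Together with Lemma \ref{L:energy}, this gives
$$E_k-\varrho E_{k-1}\le-\tau B\sigma_k(p_k)-\varrho B\sigma_k(p_{k-1})-\chi e_k-\tfrac B2\|\delta_k\|^2-\tfrac A2(\varrho-\tau^2)\|g_k\|^2.$$
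If $\tau\ge0$, then $\tau\le2\eta-1<\varrho$, and \eqref{E:decay} follows. If $\tau<0$, the first two terms on the right equal $-(\varrho+\tau)B\sigma_k(p_{k-1})+\tau B\ip{g_k}{\delta_k}$. Here $\varrho+\tau\ge\frac3{20}$ and $\tau^2/(\varrho-\tau^2)\le\frac{12}{13}$. As $A\ge B$, Young's inequality yields
$$\tau B\ip{g_k}{\delta_k}\le\tfrac A2(\varrho-\tau^2)\|g_k\|^2+\tfrac{6B}{13}\|\delta_k\|^2,$$
and \eqref{E:decay} follows again. The last claim comes from $f(y_k)\le\psi_k\le2E_k$.
\end{proof}

In what follows, we describe the tunings through
\begin{equation}\label{E:scaling}
s=\sqrt{\gamma q},\qquad \alpha h=as,\qquad\text{so that }\ \eta=\frac1{1+as}.
\end{equation}
The choice made in \cite[Section 3.4]{WP} is $a=2-\frac{\sqrt2}2$. In Appendix \ref{A:WP} we check that the rate stated there is admissible. This gives:

\begin{corollary}\label{C:WP}
Let $f\in\Q(H)$, $\gamma\in[1,2]$ and $a=2-\frac{\sqrt2}2$. For every initial pair, and with no assumption on the solution set,
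$$f(y_k)-f^*=\mathcal O\big((1+\rho)^{-k}\big),\qquad\text{where }\ \rho=\frac{(2-\sqrt2)\sqrt{\gamma q}}{1+2\sqrt{\gamma q}}.$$
\end{corollary}

\begin{remark}
The Polyak-{\L}ojasiewicz inequality with constant $\mu$ implies $\mu$-quadratic growth \cite[Appendix A]{WP}. Hence Corollary \ref{C:WP} applies in the setting of \cite[Section 3.5]{WP}, where it replaces the exponent $2q$ by $2(\sqrt2-1)\sqrt q$, to first order. We make no claim of sharpness for that smaller class.
\end{remark}

\subsection{General friction}
For $a>0$, consider
$$P_a(r)=r(a-r)(2a-r)-(2a-3r).$$
This cubic is concave on $[0,a]$, negative at $0$, and positive at $2a/3$ and at $a$. It therefore has exactly one root $r(a)$ in $[0,a]$. The root is simple, and $r(a)<2a/3$. Moreover,
\begin{equation}\label{E:max}
\max_{a>0}r(a)=r\big(2-\tfrac{\sqrt2}2\big)=2-\sqrt2.
\end{equation}
Indeed, $r=r(a)$ satisfies $r^2/2<r(a-r)<1$. As a quadratic in $a$, the expression $P_a(r)$ has discriminant $r^4-12r^2+4$, which must be nonnegative. This forces $r\le2-\sqrt2$, and equality gives the stated value of $a$.

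Fix a compact interval $I\subset(0,\infty)$. The constants implied by $\mathcal O$, $\lesssim$ and $\asymp$ in the rest of this section, and in Sections \ref{S:dimension} and \ref{S:examples}, depend only on $I$. Let $a\in I$ and $\gamma\in[1,2]$, and let $q$ be small. With $\varrho=1-rs$, condition \eqref{E:adm} divided by $s^3$ reads $P_a(r)+\mathcal O(s)\le0$. Thus the smallest admissible number is
\begin{equation}\label{E:rhostar}
\varrho_*=1-r(a)s+\mathcal O(s^2).
\end{equation}
For $\varrho=\varrho_*$, the definitions give $|\tau|\le\eta$ and
$$A\asymp1,\qquad B\asymp\chi\asymp1-\varrho\asymp1-\eta\asymp\varrho-\eta^2\asymp s,\qquad C\asymp m\asymp s^2.$$
By \eqref{E:c} and \eqref{E:coercive}, it follows that
\begin{equation}\label{E:equiv}
s^2\|n_k\|^2\lesssim\psi_k\qquad\text{and}\qquad E_k\asymp\psi_k+\|w_k\|^2.
\end{equation}

\section{A faster rate in finite dimension}\label{S:dimension}
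We now show that the dissipation $D_k$ cannot remain negligible for long in $\R^d$. While it is negligible, convexity forces distant iterates to make nearly right or obtuse angles, as seen from the solution set. There is little room for such vectors. The following one-sided form of the Bessel--Selberg inequality quantifies this. It extends the classical fact that at most $2d$ nonzero vectors of $\R^d$ have pairwise nonpositive inner products. We write $t^+=\max\{t,0\}$.

\begin{lemma}\label{L:Bessel}
Let $U_1,\dots,U_n\in\R^d$ satisfy $\sum_i\ip{U_i}{U_j}^+\le R$ for every $j$. Then $\sum_j\|U_j\|^2\le2dR$.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector, and let $t_j=\ip{U_j}u^+$. Then
$$\Big(\sum_jt_j^2\Big)^2=\Big\langle\sum_jt_jU_j,u\Big\rangle^2\le\sum_{i,j}t_it_j\ip{U_i}{U_j}^+\le R\sum_jt_j^2.$$
Hence $\sum_jt_j^2\le R$. Add these bounds over the vectors of an orthonormal basis and their opposites.
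\end{proof}

\begin{theorem}\label{T:dimension}
There exist $c_1,q_0>0$, depending only on $I$, with the following property. Let $a\in I$, $\gamma\in[1,2]$, $q\le q_0$, $d\ge1$ and $f\in\Q(\R^d)$. Then, for every initial pair and every $k\ge1$,
$$f(y_k)\le4E_1\Big(\varrho_*\exp\big(-s\,e^{-c_1d}\big)\Big)^{k-1},$$
where $E_1$ is the energy associated with $\varrho_*$.
\end{theorem}

\begin{proof}
Write $\varrho=\varrho_*$. Let $K$ be an even integer with $T:=Ks\ge2$, and consider any $K$ consecutive iterations starting at an index $k_0\ge1$. Relabel $k_0$ as $0$, and place the origin at $p_0$. If $E_0=0$, all later energies vanish. Otherwise we may assume that $E_0=1$, since $\Q(\R^d)$ is invariant under $f\mapsto t^{-2}f(t\,\cdot)$. Define $\epsilon=1-\varrho^{-K}E_K$. By \eqref{E:decay},
\begin{equation}\label{E:window}
1-\epsilon\le\varrho^{-k}E_k\le1\quad(0\le k\le K),\qquad\sum_{k=1}^K\varrho^{-k}D_k\le\epsilon.
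\end{equation}
We shall prove that
\begin{equation}\label{E:claim}
\epsilon\le\varrho^{2K}/T\qquad\Longrightarrow\qquad T\lesssim d.
\end{equation}
Assume the inequality on the left, so that $\epsilon\le\frac12$. Put $U_k=s\varrho^{-k/2}y_k$ and $\mathcal J=\{K/2+1,\dots,K\}$.

\smallskip
{\it Step 1: The vectors $U_k$ are not small on average.} Let $A_0=\varrho/(\varrho+\eta\tau)\asymp1$ and $W_k=\psi_k+\frac{A_0}2\|w_k\|^2$. From \eqref{E:iter} and \eqref{E:a}, we get
$$W_k-\varrho W_{k-1}\le(1-\varrho)\psi_k-\tfrac{A_0}2\big[(\varrho-\eta^2)\|v_k\|^2+(\varrho-\tau^2)\|g_k\|^2\big].$$
The bracket is at least $\frac12(\varrho-\eta^2)\|w_k\|^2$, because $|\tau|\le\eta$. Multiply by $\varrho^{-k}$ and sum over $\mathcal J$. Since $0\le\varrho^{-k}W_k\lesssim1$, we obtain
$$\sum_{k\in\mathcal J}\varrho^{-k}\|w_k\|^2\lesssim\frac1s+\sum_{k\in\mathcal J}\varrho^{-k}\psi_k.$$
Now $\psi_k=e_k+\frac m2\|n_k\|^2$, and $\|n_k\|\le\|y_k\|$ because $0\in S$. Using \eqref{E:equiv} and \eqref{E:window}, we conclude that
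\begin{equation}\label{E:step1}
\frac K4\le\sum_{k\in\mathcal J}\varrho^{-k}E_k\lesssim\frac1s+\sum_{k\in\mathcal J}\|U_k\|^2.
\end{equation}

{\it Step 2: The projections barely move.} By \eqref{E:window} and the Cauchy--Schwarz inequality,
\begin{equation}\label{E:small}
\sum_{k=1}^K\|\delta_k\|\lesssim\sqrt{K\epsilon/s}\le\frac{\varrho^K}s,\qquad\sum_{k=1}^K\sigma_k(p_{k-1})\lesssim\frac{\varrho^K}s.
\end{equation}
In particular, $\|p_k\|\lesssim\varrho^K/s$ for $0\le k\le K$. Define
$$\zeta_k=y_k+\frac{w_k}{1-\eta},\qquad\Lambda=\frac{1+\tau}{1-\eta}\asymp\frac1s.$$
Then \eqref{E:equiv} gives $\|y_k\|+\|\zeta_k\|\lesssim\varrho^{k/2}/s$, while \eqref{E:iter} gives
\begin{equation}\label{E:zeta}
\zeta_{k-1}-\zeta_k=\Lambda g_k,\qquad y_k=\eta y_{k-1}+\Lambda^{-1}(\zeta_k+\tau\zeta_{k-1}).
\end{equation}

{\it Step 3: A one-sided bound on the angles.} Inequality \eqref{E:a} can be written as
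$$\ip{g_k}{y_i}\le\psi_i+\sigma_k(p_{k-1})+\ip{g_k}{p_{k-1}}.$$
Let $0\le l\le i\le K$. Multiply by $\Lambda$, sum over $l<k\le i$, and apply summation by parts to the last term. This gives
$$\ip{\zeta_l-\zeta_i}{y_i}\le\Lambda(i-l)\psi_i+\Lambda\sum_{l<k\le i}\sigma_k(p_{k-1})+\ip{\zeta_l}{p_l}-\ip{\zeta_i}{p_i}+\sum_{l<k\le i}\ip{\zeta_k}{\delta_k}.$$
By Step 2, the terms on the right after the first are $\mathcal O(\varrho^K/s^2)$. Also, $\psi_i\le2\varrho^i$ and $|\ip{\zeta_i}{y_i}|\lesssim\varrho^i/s^2$. Therefore,
\begin{equation}\label{E:zy}
s^2\ip{\zeta_l}{y_i}^+\lesssim\varrho^i\big(1+s(i-l)\big).
\end{equation}
Iterating the second identity in \eqref{E:zeta}, we find, for $j\ge1$,
$$y_j=\eta^jy_0+\Lambda^{-1}\Big[\tau\eta^{j-1}\zeta_0+(\eta+\tau)\sum_{l=1}^{j-1}\eta^{j-1-l}\zeta_l+\zeta_j\Big].$$
The coefficients of $\zeta_1,\dots,\zeta_j$ are nonnegative, so \eqref{E:zy} applies to these terms. We bound the terms in $y_0$ and $\zeta_0$ by the Cauchy--Schwarz inequality. For $j\le i\le K$, the result is
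$$s^2\ip{y_j}{y_i}^+\lesssim\eta^j\varrho^{i/2}+\varrho^i\big(1+s(i-j)\big).$$
Since $\eta<\varrho$, it follows that, for all $i,j\in\mathcal J$,
$$\ip{U_i}{U_j}^+\lesssim\eta^{K/4}+\varrho^{|i-j|/2}\big(1+s|i-j|\big).$$
The sum of the right-hand side over $i\in\mathcal J$ is $\mathcal O(1/s)$, uniformly in $K$. Lemma \ref{L:Bessel} gives $\sum_{\mathcal J}\|U_k\|^2\lesssim d/s$. Combined with \eqref{E:step1}, this proves \eqref{E:claim}.

\smallskip
{\it Step 4: Conclusion.} Choose $K$ so that $T\asymp d$ and $T$ exceeds the bound in \eqref{E:claim}. Returning to the original indices, we have $E_{k+K}\le(1-\epsilon_0)\varrho^KE_k$ for every $k\ge1$, where $\epsilon_0=\varrho^{2K}/T\le\frac12$. Hence
$$E_k\le2E_1\big(\varrho\,e^{-\epsilon_0/K}\big)^{k-1}.$$
Finally, $\epsilon_0/K=s\varrho^{2K}/T^2\ge s\,e^{-c_1d}$ for a suitable $c_1$, and $f(y_k)\le2E_k$.
\end{proof}

\section{Slow trajectories}\label{S:examples}
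The purpose of this section is to show that the gain in Theorem \ref{T:dimension} is exponentially small in $d$ for some functions. We prescribe a trajectory first, and recover the function from it.

\subsection{Interpolation and superpositions of spirals}
The first lemma is a converse of Lemma \ref{L:basic}, in the spirit of \cite{THG}.

\begin{lemma}\label{L:interp}
Let $(y_j,g_j,\psi_j)$ be a bounded family in $H\times H\times\R$ that satisfies \eqref{E:a}, as well as $\frac m2\|y_j\|^2\le\psi_j\le\ip{g_j}{y_j}$ for all $j$. Then there is $f\in\Q(H)$ with $S=\{0\}$, $f^*=0$ and $\nabla f(y_j+g_j)=g_j$ for all $j$.
\end{lemma}

\begin{proof}
The function
$$\Phi(y)=\max\Big\{\tfrac m2\|y\|^2,\ \sup_j\big[\psi_j+\ip{g_j}{y-y_j}\big]\Big\}$$
is convex and continuous, with $\Phi(0)=0$, $\Phi(y_j)=\psi_j$ and $g_j\in\partial\Phi(y_j)$. Its Moreau envelope $f(x)=\min_y\{\Phi(y)+\frac12\|x-y\|^2\}$ is convex and $1$-smooth, vanishes at $0$, and has the required gradients. Since $\Phi\ge\frac m2\|\cdot\|^2$, we have $f\ge\frac q2\|\cdot\|^2$.
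\end{proof}

Let $r>0$, let $\nu$ be an even probability measure on $\R$ with finite support, and write $\xi(\omega)=-\frac r2+i\omega$. A {\it symbol} is a complex function $\ell$ on the support of $\nu$ such that $\ell(-\omega)=\overline{\ell(\omega)}$. Symbols form a real Hilbert space $V$ for the inner product of $L^2(\nu)$, and $\dim V$ is the number of atoms of $\nu$. With a symbol we associate the real quantities
$$J_\ell(t)=\int\ell\,e^{\xi t}\,d\nu,\qquad\sigma_\ell=-\frac{J_\ell'(0)}r,\qquad F_\ell(t)=J_\ell(t)-\sigma_\ell e^{-rt},$$
so that $F_\ell'(0)=0$. For $t\ge0$, consider the data
\begin{equation}\label{E:data}
y(t)=e^{\xi t}\in V,\qquad g(t)=q\,\ell\,e^{\xi t}\in V,\qquad\psi(t)=qF_\ell(0)e^{-rt}.
\end{equation}
We have $\|y(t)\|^2=e^{-rt}$ and $\ip{g(t')}{y(t)}=qe^{-rt}J_\ell(t'-t)$. Consequently,
\begin{align*}
\ip{g(t)}{y(t)}-\psi(t)&=q\sigma_\ell e^{-rt},\\
\psi(t)-\psi(t')-\ip{g(t')}{y(t)-y(t')}&=qe^{-rt}\big(F_\ell(0)-F_\ell(t'-t)\big).
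\end{align*}
Lemma \ref{L:interp} thus applies to \eqref{E:data} provided that
\begin{equation}\label{E:realizable}
\sigma_\ell\ge0,\qquad F_\ell(0)\ge\frac1{2(1-q)},\qquad F_\ell(t)\le F_\ell(0)\quad\text{for all }t\in\R.
\end{equation}
The symbol of the heavy ball equation with friction $a$ is $\ell_0=-\xi(\xi+a)$. The next lemma, proved in Appendix \ref{A:profile}, provides a suitable measure with $\mathcal O(T)$ atoms.

\begin{lemma}\label{L:profile}
There exist $\Omega,c,T_0>0$, and numbers $\varepsilon_T>0$ for $T\ge T_0$, depending only on $I$, such that the following holds. Let $T\ge T_0$, $a\in I$ and $r=r(a)+e^{-cT}$. There is an even probability measure $\nu$ on $\frac{2\pi}T\mathbb Z\cap[-\Omega,\Omega]$ for which \eqref{E:realizable} holds whenever $q\le\varepsilon_T$ and the symbol $\ell$ satisfies $\max|\ell-\ell_0|\le\varepsilon_T$.
\end{lemma}

\subsection{The example}
\begin{theorem}\label{T:example}
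There exist $c_2,d_0>0$, and numbers $q_d>0$ for $d\ge d_0$, depending only on $I$, with the following property. Let $a,\gamma\in I$, $d\ge d_0$, $q\le q_d$ and $\dim H\ge d$. There are $f\in\Q(H)$ with a unique minimizer, and an initial pair, such that
$$f(y_k)\ge\frac q2\exp\Big(-\big(r(a)+e^{-c_2d}\big)sk\Big)\qquad\text{for every }k\ge1.$$
If $\gamma\le2$, one can also require $x_1=x_0-\frac1{1+s}\nabla f(x_0)$, which is the initialization in \cite[Section 3.4]{WP}.
\end{theorem}

\begin{proof}
Apply Lemma \ref{L:profile} with $T=\pi(d-2)/\Omega$. Then $\dim V\le d-1$, so we may regard $V$ as a subspace of $H$. Also, $r\le r(a)+e^{-c_2d}$ for suitable $c_2$ and $d_0$. Set
$$z=e^{s\xi},\qquad\ell=-\frac{(z-1)(z-\eta)}{q\,z(z+\tau)}.$$
On $[-\Omega,\Omega]$, we have $(z-1)(z-\eta)=s^2\xi(\xi+a)+\mathcal O(s^3)$ and $z(z+\tau)=\gamma+\mathcal O(s)$. As $s^2=\gamma q$, it follows that $\ell=\ell_0+\mathcal O(s)$. Hence \eqref{E:realizable} holds if $q_d$ is small enough.

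Let $(y_k,g_k,\psi_k)$ be the data \eqref{E:data} at $t=ks$, and let $f$ be given by Lemma \ref{L:interp}. The definition of $\ell$ says exactly that $v_{k+1}+g_{k+1}=\eta v_k-\tau g_k$. By \eqref{E:iter}, the points $x_k=y_{k+1}+g_{k+1}$ and $y_k$ are iterates of \eqref{AGM} for $f$. Moreover, $f(y_k)\ge\frac q2\|y_k\|^2=\frac q2e^{-rsk}$.

To impose the initialization we add one quadratic coordinate, a device taken from \cite{PT}. The requirement is $w_1=\beta g_1$, where $\beta=s/(1+s)<\frac12$. Replace $g_1$ by $w_1/\beta$, and keep $y_1$, $\psi_1$, $w_1$ and all later data. This changes only the initial pair. Among the hypotheses of Lemma \ref{L:interp}, only those involving $g_1$ can now fail, and they fail by a bounded amount.

Next, let $(u_k)$ be the sequence of points $x_k$ that \eqref{AGM} generates for the scalar function $\frac\lambda2u^2$, with $u_0=Y$ and the required initialization. For $\lambda=1$, we have $u_k=\beta(-\tau)^{k-1}Y$ for $k\ge1$, and $|\tau|<1$ because $\gamma\le2$. By continuity of this stable linear recursion, there is $\lambda\in(q,1)$, independent of $Y$, such that $\sup_{k\ge1}|u_k|\le|Y|/2$. Append the data of this run along a direction orthogonal to $V$, adding the values of $\psi$. The new coordinate satisfies the hypotheses of Lemma \ref{L:interp} by itself. It adds $\frac{\lambda(1-\lambda)}2(u_{i-1}-u_{j-1})^2$ to the left-hand side of \eqref{E:a}, and $\frac{\lambda(1-\lambda)}2u_{j-1}^2$ to $\ip{g_j}{y_j}-\psi_j$. For $j=1$ and $i\ge2$, both amounts are at least $\lambda(1-\lambda)Y^2/8$. A large $Y$ therefore restores all the hypotheses, and the lower bound on $f(y_k)$ is preserved.
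\end{proof}

\section{Optimal tuning and continuous time}\label{S:optimal}
\subsection{The best tuning}
We can now compare all the members of the family.

\begin{theorem}\label{T:main}
There are absolute constants $c_1,c_2,d_0>0$ such that the following statements hold.
\begin{enumerate}
\item For every $d\ge1$ and all sufficiently small $q$, we have $\Rate^*_{\R^d}\ge\big(2(\sqrt2-1)+e^{-c_1d}\big)\sqrt q$.
\item For every $d\ge d_0$ and all sufficiently small $q$, we have $\Rate^*_{\R^d}\le\big(2(\sqrt2-1)+e^{-c_2d}\big)\sqrt q$.
\item If $H$ is infinite-dimensional, then $\lim_{q\to0}\Rate^*_H/\sqrt q=2(\sqrt2-1)$.
\end{enumerate}
The thresholds for $q$ depend on $d$. All three statements remain true if $\Q(H)$ is restricted to functions with a unique minimizer.
\end{theorem}

\begin{proof}
Take $\gamma=2$ and $a=2-\frac{\sqrt2}2$. Theorem \ref{T:dimension}, with \eqref{E:max} and \eqref{E:rhostar}, gives the first statement. Corollary \ref{C:WP} gives the lower bound in the third.

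For the upper bounds, let $\dim H\ge d\ge d_0$. We need only consider tunings with $\Rate_H(\alpha,\gamma)\ge\frac45\sqrt q$. On $\frac\lambda2\|x\|^2$, with $q\le\lambda<1$, the sequence $(y_k)$ solves a linear recursion with arbitrary $y_0,y_1$ and with monic characteristic polynomial
$$X_\lambda(z)=(1-\lambda)(z-1)(z-\eta)+\lambda z(z+\tau).$$
Its roots must have modulus at most $z_0=e^{-2\sqrt q/5}$. Letting $\lambda\to1$, we get $\tau\le1$. For $\lambda=q$, the product of the roots and the inequality $X_q(z_0)\ge0$ give
$$(1-q)\eta\le z_0^2,\qquad(1-q)(1-z_0)(z_0-\eta)\le q(1+\tau).$$
For small $q$, the first inequality implies $z_0-\eta\gtrsim\sqrt q$. The second then implies $1+\tau\gtrsim1$ and $z_0-\eta\lesssim\sqrt q$. These bounds hold with absolute constants. Hence $a$ and $\gamma=(1+\tau)/\eta$ lie in a fixed compact interval $I\subset(0,\infty)$, and $\gamma\le2+\mathcal O(\sqrt q)$. By Theorem \ref{T:example} and \eqref{E:max},
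$$\Rate_H(\alpha,\gamma)\le\big(2-\sqrt2+e^{-c_2d}\big)\sqrt{\big(2+\mathcal O(\sqrt q)\big)q}.$$
This proves the second statement, after decreasing $c_2$ and increasing $d_0$. Letting $q\to0$ and then $d\to\infty$ completes the proof of the third. All the functions used for the upper bounds have a unique minimizer.
\end{proof}

\subsection{The heavy ball system}
We return to a general $L$, and consider
\begin{equation}\label{E:HB}
\ddot x+a\sqrt\mu\,\dot x+\nabla f(x)=0.
\end{equation}
Let $\Rate^{\rm hb}_H(a)$ be the infimum of $\liminf_{t\to\infty}-\frac1t\ln(f(x(t))-f^*)$ over all $L>\mu$, all $f\in\Q(H)$ and all solutions of \eqref{E:HB}.

\begin{corollary}\label{C:ODE}
For each $a>0$, there are $c_1,c_2,d_0>0$ such that
$$r(a)+e^{-c_1d}\le\frac{\Rate^{\rm hb}_{\R^d}(a)}{\sqrt\mu}\le r(a)+e^{-c_2d},$$
where the first inequality holds for all $d\ge1$, and the second for $d\ge d_0$. If $H$ is infinite-dimensional, then $\Rate^{\rm hb}_H(a)=r(a)\sqrt\mu$.
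\end{corollary}

\begin{proof}
Fix $f$ and a solution $x$. The function is $L$-smooth for every large $L$. Run \eqref{AGM} with $\gamma=1$, $\alpha=a\sqrt\mu$, $x_0=x(0)$ and $w_0=h\dot x(0)$, and let $h=L^{-1/2}\to0$. We have
$$w_k=\eta w_{k-1}-(\eta+\tau)h^2\nabla f(x_{k-1}),\qquad x_k=x_{k-1}-h^2\nabla f(x_{k-1})+w_k,$$
with $\eta+\tau=1+\mathcal O(h)$. Thus $(x_k,w_k/h)$ is a consistent one-step scheme for the first-order form of \eqref{E:HB}, whose vector field is Lipschitz. It follows that $y_k\to x(t)$ when $kh\to t$. The energy of the normalized function $(f-f^*)/L$ satisfies $LE_1=\mathcal O(1)$, by \eqref{E:equiv}. Passing to the limit in Theorems \ref{T:multiple} and \ref{T:dimension}, with \eqref{E:rhostar}, gives the lower bounds.

For the upper bounds, normalize $L=1$ and $\mu=q$, and choose $T$ as in the proof of Theorem \ref{T:example}. Take $\ell=\ell_0/(1-q\ell_0)$, which satisfies \eqref{E:realizable} for small $q$ by Lemma \ref{L:profile}. Let $f$ interpolate \eqref{E:data}. The curve
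$$x(t)=(y+g)(\sqrt q\,t)=\frac{e^{\xi\sqrt q\,t}}{1-q\ell_0}$$
satisfies $\nabla f(x)=q\ell_0x$, and therefore solves \eqref{E:HB}. Also, $f(x(t))\ge\frac q2\|x(t)\|^2$, which is a positive multiple of $e^{-r\sqrt q\,t}$. In infinite dimension, let $d\to\infty$.
\end{proof}

By \eqref{E:max}, the exponent $(2-\sqrt2)\sqrt\mu$ of \cite{ADR} is thus the best one for \eqref{E:HB} in infinite dimension, and it is not the best one in any $\R^d$.

\section{Conclusions}
The speedup of \eqref{AGM} under quadratic growth does not require a unique minimizer. Within this family, and as $q\to0$, the constant $2(\sqrt2-1)$ is optimal in infinite dimension, while in $\R^d$ it can be increased by $e^{-\Theta(d)}$ and no more. We leave open the exact rate of this exponential decay in $d$, as well as the exact constants in low dimensions.

\appendix
\section{Proof of Lemma \ref{L:energy}}\label{A:energy}
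The coefficients satisfy
\begin{equation}\label{E:coeff}
\varrho C=(\varrho-\eta)B,\qquad(\varrho-\eta^2)A=(\varrho+\eta)B,\qquad(\varrho+\eta\tau)A=\varrho(1+B).
\end{equation}
The last two identities express $1+1/B$ in terms of $\varrho,\eta,\tau$. Substituting this and $\tau=\gamma\eta-1$ into $\chi/B=\gamma\eta-(1-\varrho)(1+1/B)$, we obtain
$$\varrho(\varrho-\eta^2)\,\frac\chi B=\gamma\eta\,\Pi-(1-\varrho)(\varrho^2-\eta^2).$$
Hence \eqref{E:adm} is equivalent to
\begin{equation}\label{E:adm2}
(1-\varrho)C\le m\chi,
\end{equation}
and in particular $\chi>0$.

Write $n,v,g$ for $n_k,v_k,g_k$. By \eqref{E:iter},
\begin{align*}
E_k&=\psi_k+\tfrac A2\|\eta v-\tau g\|^2+B\ip n{\eta v-\tau g}+\tfrac C2\|n\|^2,\\
E_{k-1}(p_k)&=\psi_{k-1}+\tfrac A2\|v+g\|^2+B\ip{n-v}{v+g}+\tfrac C2\|n-v\|^2.
\end{align*}
In view of \eqref{E:coeff}, the terms in $\ip nv$ and $\|v\|^2$ cancel in $E_k-\varrho E_{k-1}(p_k)$. What remains is
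$$\psi_k-\varrho\big(\psi_{k-1}+\ip gv\big)-(\varrho+\tau)B\ip gn+\tfrac12(1-\varrho)C\|n\|^2-\tfrac A2(\varrho-\tau^2)\|g\|^2.$$
Now use $\psi_{k-1}+\ip gv\ge\psi_k$, which is \eqref{E:a}, together with $\ip gn=\psi_k+\sigma_k(p_k)$ and \eqref{E:adm2}. This gives the second inequality of the lemma.

For the first one, complete the square:
$$E_k=\psi_k+\tfrac A2\big\|w_k+\tfrac BAn\big\|^2-\tfrac N2\|n\|^2,\qquad N=\frac{B^2}A-C=\frac{\eta^2(1-\varrho)C}{\varrho^2-\eta^2}.$$
The definition of $B$ gives $(\varrho+\tau)B\le\frac{\varrho(\varrho-\eta^2)}{\eta(\varrho+\eta)}$, whence $\chi\le\frac\Pi{\eta(\varrho+\eta)}\le\frac{\varrho-\eta}\eta$. By \eqref{E:adm2}, $N\le\frac{\eta m}{\varrho+\eta}\le\frac m2$. Then \eqref{E:c} yields $\frac N2\|n\|^2\le\frac12\psi_k$, which proves \eqref{E:coercive}.\qed

\section{Proof of Corollary \ref{C:WP}}\label{A:WP}
Let $a=2-\frac{\sqrt2}2$ and $\varrho=(1+\rho)^{-1}=\frac{1+2s}{1+2as}$. We check that $\varrho$ is admissible. Since $a<1.3$ and $s\le\sqrt\gamma\le\sqrt2$, we have
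$$\varrho>\frac1a>\frac34,\qquad\eta>\frac14,\qquad1+\tau\ge\frac\gamma{1+1.3\sqrt\gamma}>\frac25.$$
Moreover,
$$1-\varrho=\frac{2(a-1)s}{1+2as}>0,\qquad\varrho-\eta=\frac{s(2-a+2as)}{(1+as)(1+2as)}>0.$$
In \eqref{E:adm}, use $q\le s^2$ on the left and $q\gamma=s^2$ on the right, and multiply by $(1+as)^3(1+2as)^3/s^3$. It then suffices to show that
\begin{multline*}
2(a-1)(2-a+2as)\big[2+(a^2+4a+2)s+(2a^2+5a)s^2+2a^2s^3\big]\\
\le(1+2as)\big[6-4a+(8+6a-5a^2)s+12as^2+4a^2s^3\big].
\end{multline*}
Both sides have constant term $2\sqrt2-2$. The coefficients of $s,s^2,s^3,s^4$ are at most $7,18,17,6$ on the left, and at least $9,34,46,17$ on the right. The inequality holds, and Theorem \ref{T:multiple} applies.\qed

\section{Proof of Lemma \ref{L:profile}}\label{A:profile}
All the choices below are uniform in $a\in I$, and $r$ ranges over $[r(a),2a/3]$. Let $\mathcal L=-(\partial_t-\frac r2)(\partial_t-\frac r2+a)$. For an even $C^4$ function $\varphi$ with $\varphi(0)=1$, put
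$$J=e^{-rt/2}\mathcal L\varphi,\qquad\sigma=-J'(0)/r,\qquad F=J-\sigma e^{-rt},\qquad\kappa=-\varphi''(0).$$
When $\varphi(t)=\int e^{i\omega t}d\nu$, the first three are $J_{\ell_0}$, $\sigma_{\ell_0}$ and $F_{\ell_0}$. Differentiation gives $J(0)=\kappa+\frac{ar}2-\frac{r^2}4$ and $F(0)=(\frac ar-\frac12)(\kappa+\frac{r^2}4)$. Therefore, with $\kappa_r=\frac r{2a-r}-\frac{r^2}4$,
\begin{equation}\label{E:moments}
F(0)=\frac12+\Big(\frac ar-\frac12\Big)(\kappa-\kappa_r),\qquad\sigma=\frac{P_a(r)}{2(2a-r)}-\Big(\frac ar-\frac32\Big)(\kappa-\kappa_r).
\end{equation}
Let $\kappa_*$ be the value of $\kappa_r$ at $r=r(a)$. It is positive, since $r(2a-r)=\frac{2a-3r}{a-r}<2$ at this root.

\smallskip
{\it Step 1: A Gaussian profile.} For $G_\theta(t)=e^{-\theta t^2/2}$, we have
$$\mathcal LG_\theta=\big[\theta+a(\tfrac r2+\theta t)-(\tfrac r2+\theta t)^2\big]G_\theta.$$
Fix $t_0\ge1$ such that this is negative whenever $|t|\ge t_0$ and $\theta\in[\kappa_*/2,2\kappa_*]$. Take first $r=r(a)$ and $\varphi=G_{\kappa_*}$. By \eqref{E:moments}, $\sigma=0$, so that $F=J$, $J(0)=\frac12$ and $J'(0)=0$. The function $J$ is positive exactly on an interval, where $(\ln J)''\le-\kappa_*$. Hence $0$ is its unique global maximizer, and it is nondegenerate.

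The identity $F'(0)=0$ holds for every $\varphi$ and $r$. Consequently, there are $\varepsilon_0,c_0>0$ such that
\begin{equation}\label{E:local}
F(0)-F(t)\ge c_0t^2\qquad\text{for }|t|\le t_0,
\end{equation}
whenever $r-r(a)\le\varepsilon_0$ and $\varphi$ is within $\varepsilon_0$ of $G_{\kappa_*}$ in $C^4([-t_0,t_0])$. Fix $\varepsilon_1\in(0,\kappa_*/2]$ so that $G_\theta$ is within $\varepsilon_0/2$ of $G_{\kappa_*}$ in this norm for $|\theta-\kappa_*|\le\varepsilon_1$.

\smallskip
{\it Step 2: Compact spectrum and negative tails.} The function
$$b(t)=\int_{-1}^1(1-|\omega|)^2e^{i\omega t}\,d\omega=\frac{4(t-\sin t)}{t^3}$$
satisfies $b(t)\asymp(1+t^2)^{-1}$, and its first four derivatives are $\mathcal O((1+t^2)^{-1})$. The zero-order coefficient of $\mathcal L$ is $\frac r2(a-\frac r2)>0$. We can therefore fix $\delta>0$ so small that $\mathcal L[b(\delta\,\cdot)](t)\gtrsim(1+t^2)^{-1}$ on $\R$.

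Let $\Xi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$, and supported in $[-1,1]$. For $|\theta-\kappa_*|\le\varepsilon_1$, define
$$\mathfrak w(\omega)=\frac{e^{-\omega^2/(2\theta)}}{\sqrt{2\pi\theta}}\,\Xi\Big(\frac\omega\Omega\Big)-\frac\vartheta\delta\Big[\Big(1-\frac{|\omega|}\delta\Big)^+\Big]^2.$$
If $\vartheta>0$ is small and $\Omega\ge2\delta$, this function is nonnegative and supported in $[-\Omega,\Omega]$. Its transform is
$$\tilde\varphi(t)=\int\mathfrak w(\omega)e^{i\omega t}\,d\omega=G_\theta(t)-\vartheta\,b(\delta t)+R_\Omega(t),$$
where $R_\Omega\to0$ in the Schwartz space as $\Omega\to\infty$, uniformly in $\theta$. For each fixed $\vartheta$, a large $\Omega$ thus gives $\mathcal L\tilde\varphi(t)\le0$ for all $|t|\ge t_0$.

\smallskip
{\it Step 3: Periodization.} By the Poisson summation formula,
$$\sum_{l\in\mathbb Z}\tilde\varphi(t+lT)=\frac{2\pi}T\sum_{j\in\mathbb Z}\mathfrak w\Big(\frac{2\pi j}T\Big)e^{2\pi ijt/T}.$$
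Let $\varphi$ be this function divided by its value at $0$. It is the transform of an even probability measure $\nu$ on $\frac{2\pi}T\mathbb Z\cap[-\Omega,\Omega]$. By Step 2,
\begin{equation}\label{E:tails}
\mathcal L\varphi(t)\le0\qquad\text{for }t_0\le|t|\le T/2.
\end{equation}
The distance from $\varphi$ to $G_\theta$ in $C^4([-t_0,t_0])$ is at most $\frac12\min\{\varepsilon_0,\varepsilon_1\}$ if we choose $\vartheta$ small, then $\Omega$ large, and then $T\ge T_0$ large. Thus \eqref{E:local} holds once $r-r(a)\le\varepsilon_0$. Also, $\kappa=-\varphi''(0)$ depends continuously on $\theta$ and is within $\varepsilon_1/2$ of it. So $\kappa$ takes every value within $\varepsilon_1/2$ of $\kappa_*$.

Set $c=\frac18\min_Ir(\cdot)$, $\Delta=e^{-cT}$ and $r=r(a)+\Delta$. After enlarging $T_0$, we can choose $\theta$ so that $\kappa=\kappa_r+\Delta^2$. Since $r(a)$ is a simple root at which $P_a$ increases, \eqref{E:moments} gives
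\begin{equation}\label{E:margins}
F(0)\ge\tfrac12+\Delta^2,\qquad\sigma\asymp\Delta.
\end{equation}

{\it Step 4: The global maximum.} We have $|\mathcal L\varphi|\le M:=\max_{[-\Omega,\Omega]}|\ell_0|$, which is bounded independently of $T$. Enlarging $T_0$ again, $Me^{-rT/4}\le\min\{\frac14,\frac\sigma2\}$. Hence $J(t)\le\frac14$ for $t\ge T/2$, and $J(t)\le\frac\sigma2e^{-rt}$ for $t\le-T/2$. With \eqref{E:tails}, this shows that $F(t)\le\frac14-\frac\sigma2e^{-rt}$ for $|t|\ge t_0$. In view of \eqref{E:local} and \eqref{E:margins}, we obtain
$$F(0)-F(t)\gtrsim\Delta\min\{t^2,1\}(1+e^{-rt})\qquad\text{for all }t\in\R.$$
Finally, let $\ell$ be a symbol with $\max|\ell-\ell_0|\le\varepsilon$. Then $\sigma_\ell=\sigma+\mathcal O(\varepsilon)$. The function $Z=F_\ell-F$ satisfies $Z'(0)=0$ and $|Z(t)|+|Z''(t)|\lesssim\varepsilon(1+e^{-rt})$, so that
$$|Z(t)-Z(0)|\lesssim\varepsilon\min\{t^2,1\}(1+e^{-rt}).$$
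All three conditions in \eqref{E:realizable} therefore hold when $\varepsilon$ and $q$ are at most a small constant multiple of $\Delta^2$. We take this multiple of $\Delta^2$ as $\varepsilon_T$.\qed

\end{document}
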